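# Polynomial-Time Low-Rank Prediction of Arbitrary Sequences under Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of one of $K$ labels from one of $k$ contexts under logarithmic loss, in competition with a low-rank model. Let $N=k+K$. We give a deterministic polynomial-time forecaster whose regret, on every sequence of length $T$, is $N\,\mathrm{polylog}(2+T/N)$ against all models of fixed nonnegative rank. A similar bound holds against softmax models of fixed embedding dimension. Against models whose entrywise square root has rank $R$, the regret is minimax optimal up to a universal constant. For fixed nonnegative rank, this yields an efficient estimator with near-minimax Kullback–Leibler risk, even under misspecification. When the rank $r$ grows and the data are i.i.d., a second estimator improves the polynomial-time sample complexity for risk $\varepsilon$ from $\tilde O(rN/\varepsilon^2)$ to $\tilde O(rN/\varepsilon^{3/2})$. Neither method needs a lower bound on the probabilities.

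## 1 Introduction

Conditional distributions over large alphabets appear in language modelling, document analysis and data compression. An unrestricted model with $k$ contexts and $K$ labels has about $kK$ parameters, often far more than the data can determine. The usual remedy is a low-rank structure, as in class-based language models (Brown et al., 1992), aggregate Markov models (Saul and Pereira, 1997) and topic models (Hofmann, 1999). With rank $r$, about $rN$ parameters remain, where $N=k+K$.

These models are evaluated by their logarithmic loss, and for this loss statistics and computation have remained apart. Falahatgar et al. (2016) prove that the global minimizer of a nonconvex penalized likelihood has Kullback–Leibler (KL) risk $\tilde O(rN/n)$ from $n$ examples, which is nearly minimax. Their algorithm, however, is only known to reach a stationary point. Efficient methods either require the nonzero probabilities to be of comparable size (Zhu et al., 2022) or give the slow rate $\tilde O(\sqrt{rN/n})$ (Jain and Orlitsky, 2020). The obstacle is that the loss weights each entry by its inverse probability, so spectral methods work in the wrong geometry.

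We ask whether the fast rate is attainable in polynomial time without conditions on the small probabilities. For every fixed nonnegative rank we show that it is, and that no stochastic assumption on the data is needed. We make three contributions.

The first is an online reduced-rank forecaster for the *square root* of the conditional distribution. On every sequence, its regret against models whose square root has rank $R$ is $O(RN\log(2+T/(RN)))$. This matches the lower bound for computationally unrestricted forecasters.

The second is that the same forecaster has regret at most
$$21\,rN\,\big\lceil\log_2\big(8r\max(1,T/N)\big)\big\rceil^{2r-1}$$
against all models of nonnegative rank $r$, with an analogous bound for softmax embedding models. Its running time does not depend on $r$. To our knowledge, these are the first polynomial-time regret bounds for these classes that are linear in $N$ and polylogarithmic in $T$. They imply oracle inequalities with leading constant one.

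The third concerns large $r$, where this bound is not informative. For i.i.d. data we obtain the rate $\tilde O((rN/n)^{2/3})$ in polynomial time for every matrix of ordinary rank $r$. For nonnegative rank, the exponent of $N/n$ can be brought arbitrarily close to $3/4$.

**Outline.** Section 2 states the problem and defines the forecaster. Section 3 gives the regret bounds, and Section 4 treats statistical estimation. All proofs are in the appendices.

## 2 Problem Setting and Proposed Forecaster

**Sequential probability assignment.** At round $t$ the forecaster sees a context $x_t$, outputs a distribution $p_t$ on $[K]$, and then sees a label $y_t\in[K]$. The sequence is arbitrary. The regret against a conditional distribution $Q$ is
$$\mathrm{Reg}_T(Q)=\sum_{t=1}^T\log\frac{Q(y_t|x_t)}{p_t(y_t)}.$$
The forecaster is not required to use a low-rank model itself.

**Notations.** Contexts are represented by nonzero features $\phi_t=\phi(x_t)$ in a Hilbert space $\mathcal H$. The *tabular case* is $x\in[k]$ with $\phi(x)=e_x$, and there $Q$ is a $k\times K$ matrix. We write $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Hilbert–Schmidt, operator and nuclear norms. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

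**Related works in low-rank estimation.** Huang et al. (2018) and Jain and Orlitsky (2020) learn low-rank distributions in total variation. The latter use $O(rN\varepsilon^{-2}\log^2(r/\varepsilon))$ samples, and smoothing their estimate gives KL risk $\tilde O(\varepsilon)$. Zhu et al. (2022) obtain a fast KL rate by nuclear-norm penalization when the nonzero entries lie in $[\alpha/K,\beta/K]$, with a factor $\beta^2/\alpha^3$ in the bound. They remark that this condition is imposed by their analysis.

**Related works in online prediction.** The rule of Krichevsky and Trofimov (1981) ignores the rank and has regret $O(kK\log T)$. Exponential weights on a net of low-rank models use the rank but take exponential time (see, e.g., Lu et al., 2021). Hazan et al. (2012) give efficient matrix predictors with regret of order $\sqrt T$ for Lipschitz losses. Square roots of probabilities are used by Jia et al. (2025) to study minimax regret, and by Lebret and Collobert (2014) and Stratos et al. (2015) to compute word embeddings.

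**Proposed forecaster.** Fix $\lambda>0$ and an integer $1\le R\le K$. Define
$$\mathcal F=\{F\in\mathbb R^{K\times K}\text{ symmetric}:\ 0\prec F\prec I,\ \operatorname{Tr}F\le 2R\},$$
$$\Phi(F)=16R\log\det F+4K\log\det(I-F).$$
Elements of $\mathcal F$ act as soft projections of the output space. The forecaster runs a ridge regression on pseudo-outputs $z_s\in\mathbb R^K$, which it constructs itself. Let
$$\Sigma_t=\lambda I+\sum_{s\le t}\phi_s\otimes\phi_s,\qquad Z_t=\sum_{s\le t}z_s\otimes\phi_s:\ \mathcal H\to\mathbb R^K .$$
Round $t$ has four steps.

1. *Ridge estimation.* Compute
$$m_t=Z_{t-1}\Sigma_t^{-1}\phi_t,\qquad \ell_t=\langle\phi_t,\Sigma_t^{-1}\phi_t\rangle,\qquad M_t^-=Z_{t-1}\Sigma_t^{-1}Z_{t-1}^* .$$
2. *Subspace estimation.* Compute
$$F_t=\operatorname*{arg\,max}_{F\in\mathcal F}\ \langle F,M_t^-\rangle+\Phi(F),$$
and set $G_t=I-F_t$, $u_t=F_tm_t$ and $v_t=G_tm_t$.
3. *Prediction.* Output $p_t(y)=w_t(y)/\sum_{y'}w_t(y')$, where
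$$w_t(y)=u_t(y)^2+H_t(y,y),\qquad H_t=\Big(2\ell_t+\frac{v_t^\top F_tv_t}{2R}\Big)F_t+\frac{u_t^\top G_tu_t}{K}\,G_t .$$
4. *Update.* Set $z_t=e_{y_t}/\sqrt{w_t(y_t)}$.

The maximizer in step 2 exists and is unique, because $\Phi$ is a strictly concave barrier. All the $w_t(y)$ are positive, because $\ell_t>0$.

**Remark 1.** Step 1 is the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Projecting a ridge prediction on the leading eigenvectors of the covariance of its fitted values is the reduced-rank method of Mukherjee and Zhu (2011) and Brogat-Motte et al. (2022). Step 2 is a soft version of that projection. It uses the relaxation of online PCA (Warmuth and Kuzmin, 2008) and a barrier regularizer as in Abernethy et al. (2008). The pseudo-outputs and the smoothing matrix $H_t$ are what allow logarithmic loss and arbitrary labels.

## 3 Theoretical Analysis

We describe the comparison classes in Section 3.1, give the general bound in Section 3.2, and specialize it in Section 3.3.

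### 3.1 Assumptions

We assume nothing about the data. The following conditions, stated in the tabular case, concern only the model $Q$ with which the forecaster is compared.

**Assumption 1 (square-root rank).** The matrix $(\sqrt{Q(y|x)})_{x,y}$ has rank at most $R$.

This holds when the contexts fall into $R$ classes with one distribution per class. It also holds when $Q(y|x)=A(x,c(y))\,\nu(y)$ for a partition $c$ of the labels into $R$ classes.

**Assumption 2 (nonnegative rank).** There are distributions $q_1,\dots,q_r$ on $[K]$ and distributions $\pi(x)$ on $[r]$ such that $Q(y|x)=\sum_{l=1}^r\pi_l(x)q_l(y)$.

This is the class of Falahatgar et al. (2016). No separability or conditioning is required, and entries may vanish.

**Assumption 3 (softmax embedding).** $Q(y|x)=a(x)\nu(y)\exp\langle\xi_x,\eta_y\rangle$, where $a,\nu\ge0$, $\xi_x,\eta_y\in\mathbb R^d$ and $|\langle\xi_x,\eta_y\rangle|\le\Lambda$.

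The base frequencies $\nu(y)$ are unknown and unrestricted.

### 3.2 Main Result

For $g\in\mathbb R^K$ define $\mathcal L(g,y)=-\log g(y)^2+\|g\|^2-1$ if $g(y)>0$, and $\mathcal L(g,y)=+\infty$ otherwise. When $g=\sqrt q$ for a distribution $q$, this is the logarithmic loss of $q$.

**Theorem 2 (Regret bound).** *Consider any sequence and any bounded linear map $W:\mathcal H\to\mathbb R^K$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $W\Sigma_T^{1/2}$, let $E=\sum_j\sigma_j^2$, and let $\Gamma_T=\log\det\big(I+\lambda^{-1}(\langle\phi_s,\phi_t\rangle)_{s,t\le T}\big)$. Then*
$$
\begin{aligned}
\sum_{t=1}^T\big[-\log p_t(y_t)-\mathcal L(W\phi_t,y_t)\big]\le{}&\lambda\|W\|_{\rm HS}^2+4R\,\Gamma_T+4RK\log\Big(2+\frac E{RK}\Big)\\
&+34RK+\frac2R\Big(\sum_{j>R}\sigma_j\Big)^2 .
\end{aligned}
$$

The input complexity $\Gamma_T$ and the output dimension $K$ are each multiplied by $R$, and never by one another. The last term vanishes when $W$ has rank at most $R$. It is $O(A^2R^{1-2s})$ when $\sigma_j\le Aj^{-s}$ for a fixed $s>1$, so the bound also covers approximately low-rank models.

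**Sketch of the proof.** The inequality $\log c\le c-1$ bounds the log-likelihood of $W$ by a least-squares gain on the pseudo-outputs. That gain is controlled by the potential
$$\Psi(M)=\max_{F\in\mathcal F}\ \langle F,M\rangle+\Phi(F),\qquad\text{evaluated at } M_t=Z_t\Sigma_t^{-1}Z_t^* .$$
The second-order increase of the potential in one round is at most $z_t^\top H_tz_t$. Adding $H_t(y,y)$ to the weight of each label pays for this term whichever label occurs, at a normalization cost of $\operatorname{Tr}H_t$. The two barrier coefficients are chosen so that the shrinkage by $F_t$ cancels all of this cost except $4R\ell_t$. Appendix A gives the details.

### 3.3 Low-Rank Probability Matrices

In the tabular case we run one forecaster for each $R\in[K]$, with $\lambda=R$, and take their Bayesian mixture under the uniform prior. This *aggregated forecaster* has no parameter to tune.

**Theorem 3 (Polylogarithmic regret).** *Let $\bar T=\max(1,T/N)$. On every sequence, the aggregated forecaster satisfies the following bounds simultaneously.*

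*(a) For every $Q$ satisfying Assumption 1,*
$$\mathrm{Reg}_T(Q)\le 8RN\log\Big(2+\frac T{RN}\Big)+38RN .$$

*(b) For every $Q$ satisfying Assumption 2,*
$$\mathrm{Reg}_T(Q)\le 21\,rN\,\lceil\log_2(8r\bar T)\rceil^{2r-1}.$$

*(c) For every $Q$ satisfying Assumption 3,*
$$\mathrm{Reg}_T(Q)\le 27N\big(4\Lambda+2+\log(8\bar T)\big)^{d+1}.$$

Under Assumptions 2 and 3 the matrix $\sqrt Q$ generally has full rank. Parts (b) and (c) hold because it can be bounded from above, very accurately, by a matrix of small rank.

**Proposition 4 (Lower bound).** *Let $2\le R\le\min(k,K)$ and $T\ge2RN$. For every forecaster there are a sequence and a model $Q$, satisfying Assumption 1 and also Assumption 2 with $r=R$, such that*
$$\mathrm{Reg}_T(Q)\ge\frac{RN}8\log\frac T{2RN}-RN .$$

**Comparison with unrestricted forecasters.** Once $T\ge CRN$, part (a) is optimal up to a universal constant. For fixed $r$, part (b) is optimal up to a factor $O(\log^{2r-2}(T/N))$. This factor depends on the alphabet sizes only through the ratio $T/N$.

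## 4 Application to Statistical Estimation

For a distribution $P$ on $[k]\times[K]$, the risk of a conditional distribution $Q$ is
$$\mathcal R(Q)=\mathbb E_{x}\,\mathrm{KL}\big(P(\cdot|x)\,\|\,Q(\cdot|x)\big).$$

### 4.1 Fast Rates for Fixed Rank

**Corollary 5 (Learning bounds).** *Let $\mathcal Q$ be one of the three classes of Theorem 3, and let $b_n$ be the corresponding bound with $T=n$.*

*(a) From $n$ i.i.d. examples of an arbitrary $P$, one can compute in polynomial time an estimator $\hat Q$ such that*
$$\mathbb E\,\mathcal R(\hat Q)\le\inf_{Q\in\mathcal Q}\mathcal R(Q)+b_n/n .$$

*(b) From a trajectory $X_1,\dots,X_n$ of a stationary Markov chain with transition matrix $Q\in\mathcal Q$, one can compute in polynomial time a distribution $\hat p$ such that $\mathbb E\,\mathrm{KL}(Q(\cdot|X_n)\|\hat p)\le b_n/n$.*

Thus $O_r(N\varepsilon^{-1}\log^{2r-1}(2/\varepsilon))$ examples suffice to come within $\varepsilon$ of the best model with $r$ topics, whatever the true distribution. Part (b) needs no mixing condition.

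### 4.2 Intermediate Rates for Growing Rank

The bound of Theorem 3(b) is exponential in $r$. We now give an estimator whose risk is polynomial in $r$. It uses $J+2$ independent batches of $n$ i.i.d. examples. We write $P_n$ for the empirical distribution of the batch in use, and set $\delta=\sqrt{N\log n/n}$.

**Normalization.** Let $\hat P_X,\hat P_Y$ be the empirical marginals of the first batch. Set
$$\alpha=\tfrac12(\hat P_X+1/k),\qquad \beta=\tfrac12(\hat P_Y+1/K),\qquad \mu=\alpha\otimes\beta .$$
We estimate the density $f=P/\mu$. For a function $g$ on $[k]\times[K]$, let $\|g\|_{\mu,*}$ and $\|g\|_{\mu,\rm op}$ be the nuclear and operator norms of the matrix $(\sqrt{\mu(x,y)}\,g(x,y))_{x,y}$.

**Spectral step.** With the second batch, let $g_0$ be a best rank-$r$ approximation of $P_n/\mu$ in $\|\cdot\|_{\mu,\rm op}$.

**Likelihood steps.** Fix levels $\tau_1\ge\dots\ge\tau_J\ge\delta^2$. For $j=1,\dots,J$, with a fresh batch, let $g_j$ maximize
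$$\int_{\Omega_j}\log(g+\tau_j)\,d(P_n+\tau_j\mu)-\int_{\Omega_j}g\,d\mu\qquad\text{over } g\in\mathcal C_j .\tag{1}$$
The first step uses
$$\Omega_1=[k]\times[K],\qquad \mathcal C_1=\{g\ge0:\|g-g_0\|_{\mu,*}\le5C_1r\delta\},$$
where $C_1$ is a universal constant fixed in Appendix B. Each later step refits the entries that were found to be small:
$$\Omega_j=\Omega_{j-1}\cap\{g_{j-1}\le\tau_{j-1}\},\qquad\mathcal C_j=\{g\ge0:\|g\|_{\mu,*}\le8r\tau_{j-1}\}.$$

**Output.** Let $\hat f=g_j$ on $\Omega_j\setminus\Omega_{j+1}$ for $j<J$, and $\hat f=g_J+\tau_J$ on $\Omega_J$. Normalize $\hat f\mu$, and mix it with weight $1/n$ on the uniform distribution. Call the result $\hat P$, and let $\hat Q$ be its conditional distribution. If $\mathcal C_1$ is empty, take $\hat P$ uniform.

**Theorem 6 (Learning bounds for growing rank).** *There is a universal $c_0>0$ such that the following holds when $n\ge3$ and $r\delta^2\le c_0$.*

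*(a) Suppose that $P$ has rank at most $r$. With $J=1$ and $\tau_1=(r\delta^2)^{2/3}$,*
$$\mathbb E\,\mathcal R(\hat Q)\le C\Big(\frac{rN\log n}n\Big)^{2/3}\log n .$$

*(b) Suppose that $P(\cdot|\cdot)$ satisfies Assumption 2. For any $J\ge1$, with $\omega=\delta^{-1/(2^J-1)}$ and $\tau_j=\delta\,\omega^{1-2^j}$,*
$$\mathbb E\,\mathcal R(\hat Q)\le(C\log n)^J\,r\,\Big(\frac{N\log n}n\Big)^{\frac34-2^{-J-1}}.$$

The spectral step confines $f$ to a nuclear ball of radius $O(r\delta)$. Likelihood maximization in that ball, with probabilities smoothed at level $\tau$, has error $O(r\delta^2/\sqrt\tau+\tau)$. Optimizing $\tau$ gives (a). Under Assumption 2, small entries cannot arise from cancellation. They are therefore described by a matrix of small nuclear norm, which the later steps exploit.

### 4.3 Algorithms and Complexity Analysis

The matrix $F_t$ has the same eigenvectors as $M_t^-$. If $\kappa_i$ are the eigenvalues of $M_t^-$, those of $F_t$ solve
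$$\kappa_i+\frac{16R}{f_i}-\frac{4K}{1-f_i}=\theta,\qquad\theta\ge0,\qquad \sum_if_i\le 2R,\qquad\theta\Big(\sum_if_i-2R\Big)=0.\tag{2}$$
For each $R$, a round therefore requires one $K\times K$ eigendecomposition and a bisection on $\theta$. Appendix A.6 shows that inverse-polynomial numerical accuracy suffices. The problems (1) are convex programs, and solving them to accuracy $1/n$ suffices.

| Method | Class | Samples for risk $\varepsilon$ | Polynomial time |
|---|---|---|---|
| Additive smoothing | any | $\tilde O(kK/\varepsilon)$ | yes |
| Falahatgar et al. (2016) | nonnegative rank $r$ | $\tilde O(rN/\varepsilon)$ | not known |
| Jain and Orlitsky (2020), smoothed | rank $r$ | $\tilde O(rN/\varepsilon^2)$ | yes |
| Theorem 6(a) | rank $r$ | $\tilde O(rN/\varepsilon^{3/2})$ | yes |
| Theorem 6(b), any fixed $\gamma>0$ | nonnegative rank $r$ | $\tilde O(N(r/\varepsilon)^{4/3+\gamma})$ | yes |
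| Corollary 5(a), excess risk for any $P$ | nonnegative rank $r$ | $O_r(N\varepsilon^{-1}\log^{2r-1}(2/\varepsilon))$ | yes |

*Table 1. Sample complexities without a lower bound on the probabilities.*

## 5 Conclusion

For every fixed nonnegative rank, near-minimax prediction under logarithmic loss is possible in polynomial time on arbitrary sequences. For square-root rank, polynomial time costs only a constant factor. For growing rank, the square-root rate of earlier efficient estimators can be improved by a polynomial factor.

We do not obtain the rate $1/n$ with polynomial dependence on $r$. Nor do we obtain it for fixed ordinary rank when the nonnegative rank is unbounded. We do not claim that the exponents $2/3$ and $3/4$ are optimal.

## A Proofs of the Regret Bounds

Appendices A.1–A.3 prove Theorem 2, and Appendix A.4 proves Theorem 3. Appendix A.5 proves Proposition 4 and Corollary 5. Appendix A.6 treats numerical precision.

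### A.1 Notations and an Auxiliary Inequality

We use $\Psi$ and $M_t$ as defined in Section 3.2, with $M_0=0$. For positive definite $K\times K$ matrices, let
$$\mathcal D(X,Y)=\operatorname{Tr}(Y^{-1}X)-\log\det(Y^{-1}X)-K .$$

**Lemma 7.** *Let $X,Y\succ0$ and $c>0$. Let $\Delta$ be symmetric with $\|Y^{1/2}\Delta Y^{1/2}\|_{\rm HS}\le c/2$. Then*
$$\langle X-Y,\Delta\rangle-c\,\mathcal D(X,Y)\le\|Y^{1/2}\Delta Y^{1/2}\|_{\rm HS}^2/c .$$

**Proof.** Put $A=Y^{1/2}\Delta Y^{1/2}/c$ and $X'=Y^{-1/2}XY^{-1/2}$. The left side, divided by $c$, equals
$$\log\det X'-\operatorname{Tr}(X'(I-A))+K-\operatorname{Tr}A .$$
It is maximized at $X'=(I-A)^{-1}$, where it equals $-\log\det(I-A)-\operatorname{Tr}A$. Now apply $-\log(1-a)-a\le a^2$, valid for $|a|\le1/2$, to the eigenvalues of $A$. ∎

### A.2 Increase of the Potential

**Lemma 8.** *Let $s_t=\sum_yw_t(y)$. Whatever the label $y_t$,*
$$\Psi(M_t)-\Psi(M_{t-1})\le2-m_t^\top F_tm_t\le1-\log s_t+4R\ell_t .$$

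**Proof.** We drop the index $t$ where possible, and write
$$a=v^\top Fv,\qquad b=u^\top Gu,\qquad f=z^\top Fz,\qquad g=z^\top Gz,\qquad V=\langle F,M^-\rangle+\Phi(F).$$
By the definition of $z$,
$$\langle u,z\rangle^2+z^\top Hz=1,\qquad\text{where}\quad z^\top Hz=2\ell f+\frac{af}{2R}+\frac{bg}K .\tag{3}$$

*Decomposition.* The Sherman–Morrison formula gives $M_{t-1}=M^-+mm^\top/(1-\ell)$, with $0<\ell<1$. Hence
$$\Psi(M_{t-1})\ge V+m^\top Fm .\tag{4}$$
Since $m=u+v$, we also have $M_t=M^-+\Delta_1+\Delta_2$, with
$$\Delta_1=vz^\top+zv^\top+\ell zz^\top,\qquad\Delta_2=uz^\top+zu^\top .$$
Let $F'\in\mathcal F$ and $G'=I-F'$. The optimality of $F$ gives
$$\langle F'-F,\ M^-+\nabla\Phi(F)\rangle\le0 .\tag{5}$$
Moreover,
$$\Phi(F')=\Phi(F)+\langle\nabla\Phi(F),F'-F\rangle-16R\,\mathcal D(F',F)-4K\,\mathcal D(G',G).$$
Using $\langle F,\Delta_1+\Delta_2\rangle=2\langle u,z\rangle+\ell f$, we obtain
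$$\langle F',M_t\rangle+\Phi(F')\le V+2\langle u,z\rangle+\ell f+\mathrm{(I)}+\mathrm{(II)},$$
where
$$\mathrm{(I)}=\langle F'-F,\Delta_1\rangle-16R\,\mathcal D(F',F),\qquad\mathrm{(II)}=\langle G'-G,-\Delta_2\rangle-4K\,\mathcal D(G',G).$$

*Bound (I).* By (3), $2\ell f\le1$. Therefore
$$\|F^{1/2}\Delta_1F^{1/2}\|_{\rm HS}^2\le(2\sqrt{af}+\ell f)^2\le8af+\ell f\le16R\Big(\frac{af}{2R}+\ell f\Big)\le16R .$$
Lemma 7 applies with $c=16R$, and gives $\mathrm{(I)}\le af/(2R)+\ell f$.

*Bound (II).* By (3), $\|G^{1/2}\Delta_2G^{1/2}\|_{\rm HS}^2\le4bg\le4K$. Lemma 7 applies with $c=4K$, and gives $\mathrm{(II)}\le bg/K$.

*Conclusion.* Maximizing over $F'$ and using (3),
$$\Psi(M_t)\le V+2\langle u,z\rangle+z^\top Hz\le V+1+\langle u,z\rangle^2+z^\top Hz= V+2 .$$
With (4), this proves the first inequality.

The matrices $F$ and $G$ commute and sum to $I$. Hence
$$a+b=m^\top(GFG+FGF)m=m^\top FGm=m^\top Fm-\|u\|^2 .$$
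Since $\operatorname{Tr}F\le2R$ and $\operatorname{Tr}G\le K$,
$$s_t=\|u\|^2+\operatorname{Tr}H\le\|u\|^2+4R\ell+a+b=m^\top Fm+4R\ell .$$
The second inequality follows from $s_t\ge1+\log s_t$. ∎

### A.3 Proof of Theorem 2

*Reduction to a quadratic gain.* Let $g_t=W\phi_t$. We may assume that $g_t(y_t)>0$ for all $t$. Then
$$\log\frac{g_t(y_t)^2}{w_t(y_t)}=2\log\langle g_t,z_t\rangle\le2\langle g_t,z_t\rangle-2 .\tag{6}$$
We have $-\log p_t(y_t)=\log s_t-\log w_t(y_t)$. So Lemma 8 and (6) give
$$-\log p_t(y_t)-\mathcal L(g_t,y_t)\le4R\ell_t+\Psi(M_{t-1})-\Psi(M_t)+2\langle g_t,z_t\rangle-\|g_t\|^2 .$$
On the span of the features, $\ell_t\le-\log(1-\ell_t)=\log(\det\Sigma_t/\det\Sigma_{t-1})$. Thus $\sum_t\ell_t\le\Gamma_T$.

Let $S=W\Sigma_T^{1/2}$ and $X=Z_T\Sigma_T^{-1/2}$, so that $XX^*=M_T$. For any $F\in\mathcal F$,
$$
\begin{aligned}
\sum_t\big(2\langle g_t,z_t\rangle-\|g_t\|^2\big)&=\lambda\|W\|_{\rm HS}^2+2\langle S,X\rangle-\|S\|_{\rm HS}^2\\
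&\le\lambda\|W\|_{\rm HS}^2+\langle F,M_T\rangle+\langle F^{-1}-I,SS^*\rangle .
\end{aligned}
$$
Also $\langle F,M_T\rangle\le\Psi(M_T)-\Phi(F)$. The left side of the theorem is therefore at most
$$\lambda\|W\|_{\rm HS}^2+4R\Gamma_T+\langle F^{-1}-I,SS^*\rangle+\Psi(0)-\Phi(F).\tag{7}$$

*Choice of $F$.* Let $\rho=\sum_{j>R}\sigma_j$. In an eigenbasis of $SS^*$, give $F$ the eigenvalues $c_j/(1+c_j)$, where
$$c_j=1+\frac E{RK}\quad(j\le R),\qquad c_j=\frac R{2K}+\frac{R\sigma_j}{2\rho}\quad(j>R),$$
with $0/0=0$. Then $\sum_{j>R}c_j\le R$, so $F\in\mathcal F$. Moreover,
$$\langle F^{-1}-I,SS^*\rangle=\sum_j\frac{\sigma_j^2}{c_j}\le RK+\frac{2\rho^2}R,$$
$$-\log\det(I-F)=\sum_j\log(1+c_j)\le R\log\Big(2+\frac E{RK}\Big)+R .$$
Every eigenvalue of $F$ is at least $R/(3K)$. The arithmetic–geometric mean inequality gives $\Psi(0)\le16RK\log(2R/K)$. Hence
$$\Psi(0)-\Phi(F)\le16RK\log6+4RK+4RK\log\Big(2+\frac E{RK}\Big).$$

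*Conclusion.* Substitute these bounds in (7), and use $16\log6+5\le34$. ∎

### A.4 Proof of Theorem 3

For $\varepsilon\in[0,1]$, call a $k\times K$ matrix $B$ an *$\varepsilon$-majorant* of $Q$ if
$$B(x,y)\ge\sqrt{Q(y|x)}\quad\text{for all }x,y,\qquad\sum_yB(x,y)^2\le1+\varepsilon\quad\text{for all }x .$$

**Lemma 9.** *If $Q$ has an $\varepsilon$-majorant of rank at most $R$, then the aggregated forecaster satisfies*
$$\mathrm{Reg}_T(Q)\le\varepsilon T+8RN\log\Big(2+\frac T{RN}\Big)+38RN .$$

**Proof.** The map $c\mapsto c\log(2+A/c)$ is increasing for $A\ge0$, so we may assume $R\le K$. Apply Theorem 2 with $\lambda=R$ and $W=B^\top$. We have
$$\mathcal L(We_x,y)\le-\log Q(y|x)+\varepsilon,\qquad\lambda\|W\|_{\rm HS}^2\le2Rk,\qquad E\le2(Rk+T).$$
By concavity, $\Gamma_T\le k\log(1+T/(Rk))$. The monotonicity above then gives
$$R\Gamma_T\le RN\log\Big(2+\frac T{RN}\Big),\qquad RK\log\Big(2+\frac E{RK}\Big)\le RN\log\Big(4+\frac{2T}{RN}\Big).$$
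The mixture adds at most $\log K\le RN$. Finally, $2Rk+34RK+4RN\log 2+RN\le38RN$. ∎

Obtaining low rank from piecewise polynomial approximation is classical (see, e.g., Xu, 2018). Here the pieces are geometric, because the square root is singular at zero, and the approximation is one-sided.

**Lemma 10.** *Let $\varepsilon\in(0,1]$ and $L=\lceil\log_2(8r/\varepsilon)\rceil$. Under Assumption 2, $Q$ has an $\varepsilon$-majorant of rank at most $rL^{2r-2}$.*

**Proof.** *Cells.* For a context $x$, let $l^*$ maximize $\pi_l(x)$. Write $\bar\pi=\pi_{l^*}(x)$ and $\rho_l=\max(\pi_l(x)/\bar\pi,\ 2^{-L})$. Then
$$\rho_{l^*}=1,\qquad\bar\pi\rho_l\ge\pi_l(x),\qquad\bar\pi\sum_l\rho_l\le1+r2^{-L}.$$
Choose $j_l\in\{0,\dots,L-1\}$ with $2^{-j_l-1}\le\rho_l\le2^{-j_l}$, so that $j_{l^*}=0$. The *cell* of $x$ is $(l^*,(j_l)_l)$. There are at most $rL^{r-1}$ cells.

*Construction.* Within a cell, define
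$$\bar q(y)=\sum_l2^{-j_l}q_l(y),\qquad\zeta(x,y)=1-\frac{\sum_l\rho_lq_l(y)}{\bar q(y)}\in[0,1/2],$$
with $\zeta=0$ when $\bar q(y)=0$. We have $\sqrt{1-\zeta}=1-\sum_{i\ge1}c_i\zeta^i$, where $c_i>0$ and $\sum_ic_i=1$. Let $p$ be the truncation of this series at degree $L-1$. On $[0,1/2]$,
$$\sqrt{1-\zeta}\le p(\zeta)\le\sqrt{1-\zeta}+2^{-L}\le(1+\sqrt2\,2^{-L})\sqrt{1-\zeta}.$$
Set $B(x,y)=\sqrt{\bar\pi\,\bar q(y)}\ p(\zeta(x,y))$. Then $B(x,y)\ge(\bar\pi\sum_l\rho_lq_l(y))^{1/2}\ge\sqrt{Q(y|x)}$, and
$$\sum_yB(x,y)^2\le(1+\sqrt2\,2^{-L})^2(1+r2^{-L})\le e^{(r+3)2^{-L}}\le e^{\varepsilon/2}\le1+\varepsilon .$$

*Rank.* Within a cell, $B(x,\cdot)/\sqrt{\bar\pi}$ is a polynomial of degree at most $L-1$ in the $r-1$ variables $(\rho_l)_{l\ne l^*}$. Its coefficients are vectors of $\mathbb R^K$ that depend only on the cell. The rows of one cell thus span at most $L^{r-1}$ dimensions. ∎

**Lemma 11.** *Let $\varepsilon\in(0,1]$ and $D=\lceil4\Lambda+\log(8/\varepsilon)\rceil$. Under Assumption 3, $Q$ has an $\varepsilon$-majorant of rank at most $(D+1)^d$.*

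**Proof.** Let $p$ be the Taylor polynomial of degree $D$ of the exponential. For $|s|\le\Lambda/2$,
$$|p(s)e^{-s}-1|\le e^{\Lambda/2}\Big(\frac{e\Lambda}{2(D+1)}\Big)^{D+1}\le e^{\Lambda/2-D-1}\le\varepsilon/8 .$$
Take
$$B(x,y)=\frac{\sqrt{a(x)\nu(y)}}{1-\varepsilon/8}\ p\big(\langle\xi_x,\eta_y\rangle/2\big).$$
This matrix dominates $\sqrt Q$. Its squared row norms are at most $\big(\frac{1+\varepsilon/8}{1-\varepsilon/8}\big)^2\le1+\varepsilon$. Its rank is at most the number of monomials of degree at most $D$ in $d$ variables. ∎

*Conclusion.* Part (a) of Theorem 3 is Lemma 9 with $\varepsilon=0$. For (b) and (c), take $\varepsilon=1/\bar T$, so that $\varepsilon T\le N$. Lemma 9 then gives
$$\mathrm{Reg}_T(Q)\le RN\big(8\log(3\bar T)+39\big).$$
The last factor is at most $21\lceil\log_2(8r\bar T)\rceil$, and also at most $27\log(8\bar T)$. Insert the ranks from Lemmas 10 and 11. ∎

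### A.5 Lower Bound and Corollary

**Proof of Proposition 4.** For a fixed context sequence, the minimax regret is the logarithm of the sum, over label sequences, of the maximized likelihood (Shtarkov, 1987).

First consider one context, seen $n\ge1$ times, with an unrestricted distribution on $m\ge2$ labels. Recall that $n!\ge\sqrt{2\pi n}\,(n/e)^n$ and $j!\le e\sqrt{j+1}\,(j/e)^j$. The sequences with counts $(n_1,\dots,n_m)$ therefore contribute
$$\frac{n!}{\prod_jn_j!}\prod_j\Big(\frac{n_j}n\Big)^{n_j}\ge\frac{\sqrt{2\pi n}\,e^{-m}}{\prod_j\sqrt{n_j+1}}\ge e^{-m}(1+n/m)^{-(m-1)/2}.$$
There are at least $(1+n/m)^{m-1}$ count vectors. The regret is thus at least $\frac m4\log(1+n/m)-m$. These bounds add over contexts with separate parameters.

If $K\ge k$, use $c=R$ contexts and $m=K$ labels, and let the unused rows copy the first. Otherwise use $c=k$ contexts and $m=R$ labels. In both cases all these models satisfy the two assumptions, and $RN/2\le cm\le RN$. Show each of the $c$ contexts at least $\lfloor T/c\rfloor$ times. Then $n/m\ge T/(2RN)\ge1$, and the claim follows. ∎

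**Proof of Corollary 5.** For (a), let $\hat Q(\cdot|x)$ be the average, over $t\le n$, of the forecast at context $x$ after the first $t-1$ examples. By convexity and independence,
$$\mathbb E\,\mathcal R(\hat Q)\le\mathcal R(Q)+\mathbb E\,\mathrm{Reg}_n(Q)/n$$
for every $Q$ of finite risk.

For (b), we average over suffixes, as in Han et al. (2021). Let $p^{(t)}$ be the forecast at context $X_n$ after reading only the last $t-1$ transitions, and let $\hat p=\frac1n\sum_{t\le n}p^{(t)}$. By stationarity,
$$\mathbb E\,\mathrm{KL}(Q(\cdot|X_n)\|p^{(t)})=\mathbb E\log\frac{Q(X_{t+1}|X_t)}{p_t(X_{t+1})},$$
where $p_t$ is the forecaster run from the start of the chain. Sum over $t$ and use convexity. ∎

### A.6 Numerical Precision

Consider the tabular case. Suppose that we use a rational $F_t\in\mathcal F$ satisfying (5) with right side $t^{-2}$. Suppose also that $z_t=c\,e_{y_t}$, where $c>0$ is rational and $e^{-1/t^2}\le c^2w_t(y_t)\le1$. Then the first equality in (3) becomes an upper bound by $1$, which is all that the proof uses. Lemma 8 and (6) each lose at most $t^{-2}$. The regret bounds therefore increase by at most $4$.

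Inverse-polynomial accuracy achieves this. Indeed, Lemma 8 gives $\Psi(M_t)\le\Psi(0)+3t$. Testing $\Psi$ with $F=I/(2K)$ shows that $\operatorname{Tr}M_t\le\mathrm{poly}(K,t)$, and $M_t^-\preceq M_{t-1}$. Multiplying (2) by $f_i$ and summing gives $2R\theta\le\operatorname{Tr}M_t^-+16RK$. By (2) again, $f_i$ and $1-f_i$ are at least $1/\mathrm{poly}(K,t)$. The derivatives of $\Phi$ are thus polynomially bounded near the maximizer. Since $\ell_t\ge1/(R+t)$, the quantities $w_t(y)$ and $1/w_t(y)$ are polynomially bounded as well.

## B Proof of the Learning Bounds for Growing Rank

### B.1 Auxiliary Results

We use three standard results.

- *Matrix Bernstein inequality* (Tropp, 2015, Theorem 6.1.1). Let $X_t$ be independent centered $k\times K$ matrices with $\|X_t\|_{\rm op}\le b$. Let $v$ bound the operator norms of $\sum_t\mathbb EX_tX_t^\top$ and $\sum_t\mathbb EX_t^\top X_t$. Then
$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|_{\rm op}\ge s\Big)\le Ne^{-s^2/(2v+2bs/3)},\qquad\mathbb E\Big\|\sum_tX_t\Big\|_{\rm op}\le\sqrt{2v\log N}+\tfrac b3\log N .$$
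- *Symmetrization and contraction* (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). The expected supremum of $P_n-P$ over a class is at most twice its expected Rademacher average. Composing with $1$-Lipschitz maps, which may depend on the sample point, does not increase that average.
- *KL and Hellinger* (Birgé and Massart, 1998, Lemma 5). For probability distributions,
$$\mathrm{KL}(P\|P')\le\big(2+\log\max(P/P')\big)\sum(\sqrt P-\sqrt{P'})^2 .$$

Under the hypothesis of Theorem 6 we have $N\le n$ and $1/n\le\delta^2\le1$. By construction, $\mu\ge1/(4kK)\ge N^{-2}$.

### B.2 One Likelihood Step

For positive functions $a,b$, let $D_\Omega(a\|b)=\int_\Omega\big(a\log\frac ab-a+b\big)d\mu$.

**Lemma 12.** *Fix $\mu$, a set $\Omega$, a level $\tau\ge\delta^2$, and a compact set $\mathcal C$ of nonnegative functions with $\|\cdot\|_{\mu,*}$-diameter at most $\varrho$. Let $\hat g$ solve (1). For every fixed $g^*\in\mathcal C$,*
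$$\mathbb E\int_\Omega\big(\sqrt{f+\tau}-\sqrt{\hat g+\tau}\big)^2d\mu\le8D_\Omega(f+\tau\,\|\,g^*+\tau)+C\varrho\delta/\sqrt\tau .$$

**Proof.** *Decomposition.* We use the usual midpoint argument for maximum likelihood (van de Geer, 2000). Write $a=f+\tau$, $\hat b=\hat g+\tau$ and $b^*=g^*+\tau$. Let
$$L_n(b)=\int_\Omega\log b\,d(P_n+\tau\mu)-\int_\Omega b\,d\mu .$$
By concavity of $L_n$ and optimality of $\hat b$,
$$L_n\Big(\frac{a+\hat b}2\Big)-L_n(a)\ge\frac12\big(L_n(b^*)-L_n(a)\big).$$
Since $P+\tau\mu=a\mu$, taking expectations gives
$$\mathbb E\,D_\Omega\Big(a\,\Big\|\,\frac{a+\hat b}2\Big)\le\frac12D_\Omega(a\|b^*)+\mathbb E\sup_{g\in\mathcal C}\int_\Omega\log\frac{a+g+\tau}{2a}\,d(P_n-P).$$
Pointwise, $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and $|\sqrt a-\sqrt{(a+b)/2}|\ge|\sqrt a-\sqrt b|/4$. The left side is therefore at least $1/16$ of the quantity to be bounded.

*Bound on the supremum.* The logarithm above is a $1$-Lipschitz function of $g/a\ge0$. By symmetrization, contraction, and duality between the nuclear and operator norms, the expected supremum is at most $2\varrho\,\mathbb E\|\Xi\|_{\rm op}$, where
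$$\Xi=\frac1n\sum_{t=1}^n\epsilon_t\,\frac{\mathbf 1_\Omega}{a\sqrt\mu}(x_t,y_t)\ e_{x_t}e_{y_t}^\top$$
and the $\epsilon_t$ are independent random signs. Each term of the sum has norm at most $N/\tau$. Its two second-moment matrices are diagonal. Their entries are row or column sums of $\mathbf 1_\Omega f/a^2$, and so are at most $N/\tau$. The matrix Bernstein inequality gives
$$\mathbb E\|\Xi\|_{\rm op}\le C\big(\delta/\sqrt\tau+\delta^2/\tau\big)\le2C\delta/\sqrt\tau .\qquad∎$$

### B.3 Small Entries of a Nonnegative Factorization

**Lemma 13.** *Let $f(x,y)=\sum_{l=1}^ra_l(x)b_l(y)$ with $a_l,b_l\ge0$, and let $t>0$. There is a function $g^*$ such that $0\le g^*\le f$, $g^*=f$ on $\{f\le t\}$, and $\|g^*\|_{\mu,*}\le rt$.*

**Proof.** Let $\chi(z)=\min(z,t^2/z)$ for $z>0$, and $\chi(0)=0$. The function $g^*=\sum_l\chi(a_lb_l)$ has the first two properties. For $z>0$,
$$\chi(z)=t\,e^{-|\log(z/t)|}=t\int_{\mathbb R}(z/t)^{is}\frac{ds}{\pi(1+s^2)} .$$
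Substitute $z=a_l(x)b_l(y)$, with the convention $0^{is}=0$. Then $(z/t)^{is}$ is a product of a function of $x$ and a function of $y$, each of modulus at most one. As $\alpha$ and $\beta$ are probability vectors, such a product has $\|\cdot\|_{\mu,*}\le1$. Hence $\|\chi(a_lb_l)\|_{\mu,*}\le t$. ∎

### B.4 Proof of Theorem 6

*Normalization.* If $P_X(x)\le2/k$, then $P_X(x)\le4\alpha(x)$ always holds. Otherwise, by Chernoff's bound, it fails with probability at most $e^{-nP_X(x)/8}\le n^{-3}$, provided $c_0\le1/12$. The same holds for the labels. So $P_X\le4\alpha$ and $P_Y\le4\beta$ with probability at least $1-n^{-2}$.

*Spectral step.* On this event, the matrices $e_{x_t}e_{y_t}^\top/\sqrt{\mu(x_t,y_t)}$ have norm at most $N$. Their second-moment matrices have norm at most $8N$. By the matrix Bernstein inequality, there is a universal $C_1$ such that
$$\|P_n/\mu-f\|_{\mu,\rm op}\le C_1\delta$$
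with probability at least $1-n^{-2}$. In that case $g_0-f$ has rank at most $2r$ and operator norm at most $2C_1\delta$, so $f\in\mathcal C_1$. From now on we fix the first two batches, with both events holding.

*Likelihood steps.* Let
$$h_j=\int_{\Omega_j}\big(\sqrt{f+\tau_j}-\sqrt{g_j+\tau_j}\big)^2d\mu .$$
Lemma 12 with $g^*=f$ gives
$$\mathbb Eh_1\le Cr\delta^2/\sqrt{\tau_1}.\tag{8}$$
Steps $j\ge2$ occur only in case (b). There $f$ has nonnegative rank at most $r$, and we take $g^*\in\mathcal C_j$ from Lemma 13 with $t=8\tau_{j-1}$. Within $\Omega_j$, this function differs from $f$ only on the set $A=\Omega_j\cap\{f>8\tau_{j-1}\}$.

On $A$ we have $g_{j-1}+\tau_{j-1}\le2\tau_{j-1}<f/4$. Hence $\int_Af\,d\mu\le4h_{j-1}$. Since $0\le g^*\le f\le n^2$ and $\tau_j\ge1/n$,
$$D_{\Omega_j}(f+\tau_j\|g^*+\tau_j)\le\int_A2f\log(2n^3)\,d\mu\le32\,h_{j-1}\log n .$$
Lemma 12, applied conditionally on the earlier batches, gives
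$$\mathbb Eh_j\le C\log n\ \mathbb Eh_{j-1}+Cr\delta\,\tau_{j-1}/\sqrt{\tau_j}.\tag{9}$$

*From the steps to the risk.* For $j<J$, we have $g_j>\tau_j$ on $\Omega_j\setminus\Omega_{j+1}$. On that set,
$$\sqrt{f+\tau_j}+\sqrt{g_j+\tau_j}\le3(\sqrt f+\sqrt{g_j}),$$
and hence $|\sqrt f-\sqrt{g_j}|\le3|\sqrt{f+\tau_j}-\sqrt{g_j+\tau_j}|$. On $\Omega_J$ we use $|\sqrt{f+\tau_J}-\sqrt f|\le\sqrt{\tau_J}$. Together these give
$$\int\big(\sqrt f-\sqrt{\hat f}\big)^2d\mu\le9\sum_{j\le J}h_j+2\tau_J .$$
Normalizing $\hat f$ at most doubles the Hellinger distance to $f$. Mixing with the uniform distribution moves the estimate by at most $2/n$ in squared Hellinger distance, and ensures $P/\hat P\le n^3$.

By the chain rule, $\mathcal R(\hat Q)\le\mathrm{KL}(P\|\hat P)$. This is at most $3\log n$ on the excluded events, whose probability is at most $2n^{-2}$. Since $\tau_J\ge1/n$, the Birgé–Massart inequality yields
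$$\mathbb E\,\mathcal R(\hat Q)\le C\log n\Big(\tau_J+\sum_{j\le J}\bar h_j\Big),$$
where $\bar h_j$ is the deterministic bound on $\mathbb Eh_j$ given by (8) and (9).

*Conclusion.* In case (a), (8) gives $\bar h_1\le C\tau_1$, which proves the claim.

In case (b), set $\tau_0=\delta$. Then $\tau_{j-1}/\sqrt{\tau_j}=\sqrt{\delta\omega}$ for every $j\ge1$, and $\tau_J=\delta^2$. Thus (8) and (9) give
$$\bar h_j\le C^j(\log n)^{j-1}\,r\delta^{3/2}\sqrt\omega .$$
The claim follows from $\sqrt\omega\le\delta^{-2^{-J}}$. ∎
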